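# Quantum Memory in Counting from Subset States: An Exact Batch Limit and a Constant-Size Receiver Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

A subset of a $2k$-element universe has size $k$ or $k-g$, and a receiver must decide which from $\lfloor k\log k+ck\rfloor$ copies of its uniform state. For fixed $g$ and $c$, Kintali showed that the optimal error converges to a Bessel profile, strictly below the Poisson profile of element-basis measurement. We determine, in the same regime, what happens under two restrictions on quantum storage.

First, suppose that the receiver adaptively measures batches of at most $b$ copies and keeps only classical data between batches. If $b\to\infty$ and $b=o(k)$, its optimal error converges to an explicit Skellam profile that lies strictly between the other two. The lower bound holds for every $b=o(k)$, including $b=1$, even if only the first $\omega(k)$ copies are restricted.

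Second, for every $\varepsilon>0$, a receiver that takes one copy at a time comes within $\varepsilon$ of the Bessel profile in the limit, using a number of memory qubits independent of $k$. A fixed quantum memory thus outperforms joint measurements on $o(k)$ copies at a time. Classical memory and computation are unrestricted throughout.

## 1 Introduction

### 1.1 Motivation and problem overview

Let $M=2k$, and for $X\subseteq[M]$ let $|X\rangle=|X|^{-1/2}\sum_{i\in X}|i\rangle$. Fix an integer $g\ge1$ and a real $c$, and put
$$T=\lfloor k\log k+ck\rfloor,\qquad \lambda=e^{-c}.$$
Kintali [1] proved that the least error in distinguishing size $k$ from size $k-g$, given $|X\rangle^{\otimes T}$, tends to $(1-\Phi_g(\lambda))/2$, where
$$\Phi_g(\lambda)=e^{-\lambda}\int_0^\infty 2re^{-r^2}\sqrt{I_0(2\sqrt\lambda r)^2-I_g(2\sqrt\lambda r)^2}\,dr .$$
If every copy is measured in the element basis, the optimal average error has the same form with $\Phi_g$ replaced by the smaller quantity
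$$C_g(\lambda)=\max_h\Pr\{h-g<\mathrm{Pois}(\lambda)\le h\}.$$

The difference is called a collective advantage in [1], with the explicit caution that adaptive and separable measurements are not covered. This leaves three questions.

1. Can adaptive measurements on single copies reach the Bessel profile?
2. What is the best error when many copies are measured together, but nothing quantum passes from one batch to the next?
3. How many stored qubits does it take to approach the Bessel profile?

The first answer is no. The second involves a third profile. For independent $W_\pm\sim\mathrm{Pois}(\mu_\pm)$, the difference $W=W_+-W_-$ has the Skellam law $\mathrm{Sk}(\mu_+,\mu_-)$. Let $\mathsf{tv}_g(\mu_+,\mu_-)$ be the total variation distance between $W$ and $W+g$, and define
$$S_g(\lambda)=\max\{\mathsf{tv}_g(\mu_+,\mu_-):\sqrt{\mu_+}+\sqrt{\mu_-}=\sqrt\lambda\}.\tag{1}$$
The function $\mathsf{tv}_g$ is continuous. It is nonincreasing in each argument, because adding independent noise is a channel.

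The third answer is a number independent of $k$, although the relevant pure states are exponentially many.

**Notation.** We identify $X$ with its indicator $x\in\{0,1\}^M$. Hamming weight and distance are $|x|$ and $d(x,x')$. The string $x^P$ is $x$ with the coordinates in $P$ flipped, and $x^i=x^{\{i\}}$. Logarithms are natural, $I_j$ is the modified Bessel function, and unlabelled limits are as $k\to\infty$.

### 1.2 Access model and error criteria

The copies are the only input. The *average error* gives the two sizes equal probability and takes $X$ uniform given its size. The *worst-case error* is the maximum over all promised sets.

A *$b$-batch receiver* divides the copies in advance into consecutive groups of at most $b$. It measures each group with a finite-outcome POVM chosen from all earlier outcomes, and retains only classical data.

A *$q$-qubit streaming receiver* takes one copy at a time. It applies an instrument to that copy and a $q$-qubit memory, and retains the memory and a classical record.

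Both kinds of receiver may use private randomness. We analyze them on a more symmetric input.

**Lemma 1.1 (Symmetric form of the input).** *Let*
$$|\xi_x\rangle=\frac1{\sqrt2}\Big(|0\rangle+M^{-1/2}\sum_{i=1}^M(-1)^{x_i}|i\rangle\Big),\qquad\text{so that}\qquad\langle\xi_x|\xi_{x'}\rangle=1-\frac{d(x,x')}M.\tag{2}$$
*In each receiver class, replacing $|X\rangle$ by $|\xi_x\rangle$ changes the optimal errors by $o(1)$.*

*Proof.* This is the anchored comparison of [1]. Let $|u\rangle$ be the uniform vector on $[M]$, and consider the isometry $|0\rangle\langle u|-(I-|u\rangle\langle u|)$. If $|x|=k(1-t)$, the image of $|X\rangle$ has squared overlap $(1-t)(1+t/2)^2\ge1-t^2$ with $\xi_x$. The $T$-fold powers are therefore within trace distance $g\sqrt T/k=o(1)$. The isometry, and a channel inverting it, act on one copy at a time. ∎

From now on the input is $\xi_x^{\otimes T}$, which is defined for every $x$.

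### 1.3 Past work and relation to the literature

**Counting and learning from subset states.** Belovs and Rosmanis [2] bound the copy complexity of approximate counting, and [1] gives the sharp small-gap threshold and the profiles $\Phi_g$ and $C_g$. Learning the whole set is the quantum coupon collector problem [3]. Nayak and Sinha [4] solve it by maintaining a guess and using single copies to locate its mistakes. Our Lemma 3.2 follows their idea and adds a calibration that gives an exact Poisson limit.

**Local measurements.** Two pure states can be optimally distinguished by adaptive local measurements, as shown by Dolinar [5] for coherent states and in [6, 7] for repeated copies. Gupta et al. [8] compare fixed qubit-by-qubit measurement with global measurement for Boolean functions of bits stored in nonorthogonal qubits. Our lower bound must handle adaptive measurements that act on all coordinates at once.

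**Small quantum memories.** Separations between learning with and without quantum memory are known for other tasks [9]. Blume-Kohout, Croke and Zwolak [10] optimally distinguish $K$ pure states in a stream using $\log_2K$ qubits. Their method attains the Bessel profile with $O(k)$ qubits. Our receiver stores information in input-dependent phases, as in quantum fingerprinting [11] and quantum oracle sketching [12].

### 1.4 Main results and novel contributions

All statements concern $M=2k$ with $g$ and $c$ fixed.

1. If the first $\omega(k)$ copies are measured in batches of size $o(k)$, with only classical data retained, then the average error is at least $(1-S_g(\lambda))/2-o(1)$. The remaining copies may be measured jointly (Theorem 2.1).
2. If $b\to\infty$ and $b=o(k)$, the optimal average and worst-case errors of $b$-batch receivers both tend to $(1-S_g(\lambda))/2$ (Theorem 3.1).
3. For all $g$ and $\lambda>0$ we have $C_g(\lambda)<S_g(\lambda)<\Phi_g(\lambda)$. Also $S_1(\lambda)=e^{-\lambda/2}I_0(\lambda/2)$ (Proposition 3.4).
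4. For each $\varepsilon>0$, some $q=q(\varepsilon,g,c)$ allows a $q$-qubit streaming receiver to have worst-case error at most $(1-\Phi_g(\lambda))/2+\varepsilon+o(1)$ (Theorem 4.1).

At $g=1$ and $c=0$, the three limiting errors are approximately $0.316$, $0.177$ and $0.166$.

**What is novel.** To our knowledge all four statements are new. The first and third extend the strict separation of [1] from one measurement to all adaptive measurements on $o(k)$ copies at a time. The second shows that the new bound is exact. The fourth shows that it fails once a large enough constant number of qubits may be kept.

**What is borrowed, and what is not settled.** We take from [1] the value of the collective optimum, the anchored states, the parity encoding, and the idea of proving strictness one radius at a time. We use the main theorem of [7] in Lemma 3.3. We do not determine the exact optimum for a fixed batch size such as $b=1$, or for batches of order $k$. We do not optimize $q$.

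### 1.5 Overview of the proof strategy

**1. Small batches make the likelihood locally multiplicative.** Near a typical input, flipping a few random coordinates multiplies the amplitude of the transcript by a product of one-coordinate ratios.

**2. Multiplicativity forces Skellam noise.** Unitarity fixes the mean of these ratios. If moderate ratios carry a noticeable part of the mean, adjacent sizes are nearly indistinguishable. Otherwise the acceptance probability, as a function of the size, is a Skellam convolution of a function with values nearly in $[0,1]$.

**3. Estimating and then correcting attains the bound.** Batches give an optimal estimate of each bit. Single copies then remove all but a Poisson number of the mistakes.

**4. A small memory keeps the tradeoff in (1) coherent.** A batch receiver commits to one division of $\sqrt\lambda$ between its two kinds of mistake. Our streaming receiver holds a superposition of such divisions while producing one classical estimate. A broad superposition recovers the Bessel profile.

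### 1.6 Organization of the paper

Section 2 proves the lower bound. Section 3 matches it and compares the three profiles. Section 4 constructs the constant-memory receiver.

## 2 The lower bound for batch receivers

**Theorem 2.1 (Skellam lower bound).** *Suppose that the first $T_0$ copies, where $T_0/k\to\infty$, are measured adaptively in batches of size $o(k)$, with only classical data retained. Let the other copies be measured arbitrarily, given these outcomes. Then the average error has lower limit at least $(1-S_g(\lambda))/2$.*

Fix a large $t$ and a batch boundary $T_1=tk+o(k)$. We allow any measurement after this boundary. Fix the private randomness and refine the earlier POVMs to rank one. Their transcript $\omega$ then has an amplitude $f(x)=f_\omega(x)$, the product of the batch amplitudes, and
$$\sum_\omega\overline{f_\omega(x)}f_\omega(x')=(1-d(x,x')/M)^{T_1}.\tag{3}$$
Let $\Xi_x=\xi_x^{\otimes(T-T_1)}$, and let $E=E_\omega$ be the effect on these copies that answers "$k$". Put
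$$a=e^{-t/2},\qquad\gamma=e^{-(T-T_1)/M},\qquad\kappa=\lim k\gamma^2=\lambda/a^2,\qquad N=\tbinom Mk.$$
We assume $\kappa\ge1$. At distance $d$, the overlap $\langle\Xi_x,\Xi_{x'}\rangle$ is at most $\gamma^d$, and it equals $(1+o(1))\gamma^d$ for fixed $d$.

For a fixed integer $s$, let $\mathbb P_s$ be the law under which $x$ is uniform of weight $k+s$ and $\omega$ has probability $|f_\omega(x)|^2$. Each pair $(x,\omega)$ has mass $(1+o(1))|f_\omega(x)|^2/N$. Define
$$Z_P(x)=f(x^P)/f(x),\qquad z_i(x)=|Z_i(x)|.$$
By (3), $\mathbb E_s|Z_P|^2\le1$.

### 2.1 A local product formula

**Lemma 2.2 (Local multiplicativity).** *Fix $s$, $r$ and $\delta>0$. Let $P$ be a uniform $r$-set and let $i\ne j$ be uniform coordinates, all independent of $(x,\omega)$. Then, in $\mathbb P_s$-probability,*
$$\Big(Z_P-\prod_{l\in P}Z_l\Big)\mathbf 1\Big\{\min_{l\in P}z_l\ge\delta\Big\}\to0,\qquad\big(Z_j(x^i)-Z_j(x)\big)\mathbf 1\{z_i\ge\delta\}\to0 .$$

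*Proof.* **One batch.** Let batch $n$ contain $\beta_nk$ copies, so that $\max\beta_n\to0$ and $\sum\beta_n\to t$. Given the past, the vector $\mathbf f(x)=(f_o(x))_o$ of its outcome amplitudes is an isometric image of $\xi_x^{\otimes\beta_nk}$. Write $\partial_i\mathbf f(x)=\mathbf f(x^i)-\mathbf f(x)$. From (2),
$$\|\partial_i\mathbf f\|^2\le\beta_n,\qquad 0\le\langle\partial_i\mathbf f,\partial_j\mathbf f\rangle=\langle\mathbf f,\partial_i\partial_j\mathbf f\rangle=\tfrac14\|\partial_i\partial_j\mathbf f\|^2\le\beta_n^2/4 .$$
The Gram matrix of the $\partial_i\mathbf f$ thus has norm at most $\beta_n+M\beta_n^2/4$. Hence, uniformly in $x$, $v$ and $n$,
$$\operatorname{avg}_i|\langle v,\partial_i\mathbf f(x)\rangle|\le o(\sqrt{\beta_n})\,\|v\|.\tag{4}$$

At the observed outcome $o$, put $w_i=\partial_if_o/f_o$ and $w_{ij}=\partial_i\partial_jf_o/f_o$. Given the past, $w_i$ has second moment at most $\beta_n$, while $w_{ij}$ has mean and second moment at most $\beta_n^2$. Summing over batches,
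$$\textstyle\sum_n|w_i|^2\text{ is tight},\qquad\sum_nw_{ij}\to0,\qquad\sum_n|w_{ij}|^2\to0\tag{5}$$
in probability.

Fix $\theta>0$. The variable $w_iw_j\mathbf 1\{|w_j|\le\theta\}$ has conditional second moment at most $\theta^2\beta_n$. Its conditional mean has the form $\langle v,\partial_i\mathbf f\rangle$, where $\|v\|^2\le\beta_n$ and $v$ does not depend on $i$. So (4) and orthogonality of martingale increments give
$$\limsup\mathbb E_s\Big|\sum_nw_iw_j\mathbf 1\{|w_j|\le\theta\}\Big|\le\theta\sqrt t.\tag{6}$$

**Large jumps are not simultaneous.** Let $Z_i^{(n)}$ be the amplitude ratio after $n$ batches. We claim that
$$\sum_n\mathbb E_s\Big[\min(1,|Z_i^{(n-1)}|^2)\,\min(1,|w_i|^2)\,\mathbf 1\{|w_j|>\theta\}\Big]\to0.\tag{7}$$
Fix the past $\omega'$ and the coordinate $j$. Let $\mathcal K(x)$ be the product over $o$ of the discs about zero of radius $2|\partial_jf_o(x)|/\theta$. Let $\mathbf p(x)$ and $\mathbf p'$ be the nearest points of $\mathcal K(x)$ to $\mathbf f(x)$ and $\mathbf f(x^i)$, respectively. Then
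$$\|\mathbf p(x)\|\le2\sqrt{\beta_n}/\theta,\qquad\|\mathbf p'-\mathbf p(x^i)\|\le2\|\partial_i\partial_j\mathbf f\|/\theta\le2\beta_n/\theta.$$
If $|w_j|>\theta$ at $o$, then $|f_o(x)|$ is less than half the radius. In that case $|p'_o-p_o(x)|\ge\min(|f_o(x)|,|\partial_if_o(x)|)$. The conditional mean of the last two factors in (7) is therefore at most
$$\begin{aligned}\|\mathbf p'-\mathbf p(x)\|^2&\le\operatorname{Re}\langle\mathbf p'-\mathbf p(x),\partial_i\mathbf f(x)\rangle\\&\le|\langle\mathbf p(x),\partial_i\mathbf f(x)\rangle|+|\langle\mathbf p(x^i),\partial_i\mathbf f(x^i)\rangle|+2\beta_n^{3/2}/\theta .\end{aligned}$$
The first inequality is the standard one for projections onto a convex set.

Multiply by $\min(|f_{\omega'}(x)|^2,|f_{\omega'}(x^i)|^2)/N$, sum over $\omega'$ and $x$, and average over $i$. The first term contributes $o(\beta_n)$ by (4). So does the second, by (4) at the point $x^i$ of an adjacent slice. This proves (7).

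**Two coordinates.** The process $|Z_i^{(n)}|^2$ is a nonnegative supermartingale starting at one. It exceeds $B$ with probability at most $1/B$. It falls below $1/B$ and ends above $\delta^2$ with probability at most $1/(B\delta^2)$. We may therefore fix a large $B$ and work on the event that the processes for $i$ and $j$ both stay in $[1/B,B]$.

On this event $|1+w_i|$ and $|1+w_j|$ lie in $[1/B,B]$. By (7), $\sum_n|w_i|^2\mathbf 1\{|w_j|>\theta\}\to0$, and likewise with $i$ and $j$ exchanged. Combine this with (5), (6) and Cauchy–Schwarz, and let $\theta\to0$. We obtain
$$\textstyle\sum_nw_iw_j\to0,\qquad\sum_n|w_iw_j|(|w_i|+|w_j|)\to0 .$$
Now $Z_{\{i,j\}}/(Z_iZ_j)=\prod_n(1+\rho_n)$, where
$$\rho_n=\frac{w_{ij}-w_iw_j}{(1+w_i)(1+w_j)}=w_{ij}-w_iw_j+O_B\big((|w_{ij}|+|w_iw_j|)(|w_i|+|w_j|)\big).$$
Thus $\sum\rho_n\to0$ and $\sum|\rho_n|^2\to0$. This proves the first assertion for $r=2$.

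**Changing the base point.** On $\{z_i\ge\delta\}$, the law of $(x^i,\omega)$ and the random coordinates is dominated by $O(\delta^{-2})(\mathbb P_{s-1}+\mathbb P_{s+1})$. Statements that hold in probability therefore transfer to $x^i$.

Fix $\delta'>0$. If either $Z_j(x)$ or $Z_j(x^i)$ has modulus at least $\delta'$, apply the case $r=2$ at the corresponding point, using $z_i(x^i)=1/z_i(x)$ and tightness. Otherwise the two differ by at most $2\delta'$. This gives the second assertion. The first follows for all $r$ by induction from $Z_P(x)=Z_i(x)Z_{P\setminus i}(x^i)$. ∎

### 2.2 Averaging over neighbors

**Lemma 2.3 (Neighbor estimates).** *Fix $r$ and $\theta$, and let $P,P'$ range over $r$-sets. For every vector $v$,*
$$\sum_P|\langle v,\Xi_{x^P}\rangle|^2\le(1+M\gamma^2)^r\|v\|^2.\tag{8}$$
*Uniformly over weights $0\le u(P)\le\theta^r$,*
$$\begin{aligned}\Big\|\gamma^r\sum_Pu(P)\Xi_{x^P}-\gamma^{2r}\sum_Pu(P)\,\Xi_x\Big\|^2&\le\gamma^{2r}\sum_{P\cap P'\ne\emptyset}u(P)u(P')\gamma^{|P\triangle P'|}+o(1)\\&\le\frac{2^r(2\kappa\theta)^{2r}}{2\kappa}+o(1).\end{aligned}\tag{9}$$

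*Proof.* Given $P$, at most $\binom rjM^j$ sets $P'$ have $|P'\setminus P|=j$, and each has overlap at most $\gamma^{2j}$. This bounds the row sums of the Gram matrix and proves (8).

The vectors $\Xi_{x^P}-\gamma^r\Xi_x$ have inner products $o(\gamma^{2r})$ for disjoint sets, and at most $\gamma^{|P\triangle P'|}$ otherwise. The same count, now with $j\le r-1$, gives (9). ∎

### 2.3 The law of the likelihood ratios

Let $\nu=\nu(x,\omega)=(\nu_+,\nu_-)$, where
$$\nu_+=\frac1k\sum_{i:\,x_i=0}\delta_{z_i},\qquad\nu_-=\frac1k\sum_{i:\,x_i=1}\delta_{z_i}.$$
This pair lies in the compact space of pairs of measures on $[0,\infty]$ with mass at most two.

Pass to a subsequence along which the error tends to its lower limit and, for every $s$ and every continuous $\psi$,
$$\mathbb E_s\psi(\nu)\to\int\psi\,d\Pi_s,\qquad\mathbb E_s\big[\psi(\nu)\langle\Xi_x,E\Xi_x\rangle\big]\to\int\psi F_s\,d\Pi_s .$$
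Here $0\le F_s(\nu)\le1$. Since $\mathbb E_s\int z^2d\nu_\pm\le1+o(1)$, the limiting $\nu_\pm$ are probability measures on $[0,\infty)$.

Call $\eta\in(0,1)$ *regular* if, for every $s$, $\Pi_s$-almost no $\nu_\pm$ has an atom at $\eta$ or $1/\eta$. Only countably many values are not regular. Cutoffs at regular values may be passed through the weak limits.

**Lemma 2.4 (Edge identities).** *The law $\Pi=\Pi_s$ does not depend on $s$. For $\Pi$-almost every $\nu$:*

1. *$\int z\,d\nu_+\ge a$.*
2. *$\int z\phi(z)\,d\nu_+=\int z\phi(1/z)\,d\nu_-$ for Borel $\phi\ge0$, with both integrals over $(0,\infty)$.*
3. *If $\eta$ is regular and $B=\int_{[\eta,1/\eta]}z\,d\nu_+>0$, then $|F_{s+1}-F_s|\le2(B\eta\kappa)^{-1/2}$.*

*Proof.* Let $\sum^*$ denote $(kN)^{-1}$ times the sum over $\omega$ and over cube edges $(x,x')$ with $|x|=k+s$ and $|x'|=k+s+1$. Put $z=|f(x')/f(x)|$. By the second assertion of Lemma 2.2 and the $L^2$ bound on $z$,
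$$\textstyle\sum^*|f(x)f(x')|\,|\psi(\nu(x))-\psi(\nu(x'))|\to0.\tag{10}$$
We evaluate three sums from each endpoint in turn, using (10) to move $\psi$.

The first sum is $\sum^*\overline{f(x)}f(x')\psi$. By (3),
$$\mathbb E_s\Big|\frac1k\sum_{i:\,x_i=0}Z_i-a\Big|^2\le\Big\|\frac1k\sum_{i:\,x_i=0}\xi_{x^i}^{\otimes T_1}-a\,\xi_x^{\otimes T_1}\Big\|^2\to a^2-2a^2+a^2=0,$$
and the same holds for $x_i=1$. So the sum tends both to $a\int\psi\,d\Pi_s$ and to $a\int\psi\,d\Pi_{s+1}$, and these laws agree. The same estimate and the bound on $\int z^2d\nu_+$ give assertion 1.

The second sum is $\sum^*|f(x)f(x')|\phi(z)\psi$, with $\phi$ continuous and compactly supported in $(0,\infty)$. Its two evaluations give assertion 2 for such $\phi$, and hence in general.

The third sum is
$$\textstyle\sum^*|f(x)f(x')|\,\mathbf 1\{\eta\le z\le1/\eta\}\,\gamma^{-1}\langle\Xi_x,E\Xi_{x'}\rangle\,\psi,\qquad\psi\ge0 .$$
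Moving $\psi$ again costs $o(1)$, by Cauchy–Schwarz, (8) and (10). At $x$, apply the first bound of (9) with $r=1$ and $u(i)=z_i\mathbf 1\{x_i=0,\ \eta\le z_i\le1/\eta\}$. Since $\sum u(i)^2\le\eta^{-1}\sum u(i)$, the sum is within $\int\psi\sqrt{B/(\eta\kappa)}\,d\Pi+o(1)$ of $\int\psi BF_s\,d\Pi$.

At $x'$ the same holds with $F_{s+1}$, and $B$ is unchanged by assertion 2. As $\psi$ is arbitrary, $B|F_{s+1}-F_s|\le2\sqrt{B/(\eta\kappa)}$ almost everywhere. ∎

### 2.4 Skellam deconvolution

**Lemma 2.5 (Deconvolution).** *Let $0<\epsilon<1$, and let $a$ be small enough in terms of $\epsilon$ and $\lambda$. Choose a regular $\eta\in[a\epsilon^{-3},2a\epsilon^{-3}]$ and put $\Lambda_\pm=\kappa\int_{[0,\eta)}z^2d\nu_\pm$. For almost every $\nu$ there are numbers $G_s\in[-\epsilon,1+\epsilon]$ such that*
$$F_s=\mathbb E\,G_{s-W},\qquad W\sim\mathrm{Sk}(\Lambda_+,\Lambda_-).$$

*Proof.* Note that $\Lambda_\pm\le\kappa\eta^2\le4\lambda\epsilon^{-6}$. Fix an integer $R$ and a continuous $\psi>0$.

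**A nonnegative quantity.** Let $c_y(D)$ be the indicator that $|Z_D(y)|\ge1$ and that $z_i(y)>1/\eta$ for all $i\in D$. Put
$$\chi_y=\sum_{|D|\le R}(-\gamma)^{|D|}c_y(D)\,\Xi_{y^D}.$$
Since $E\ge0$,
$$0\le N^{-1}\sum_\omega\sum_{|y|=k+s}|f(y)|^2\psi(\nu(y))\langle\chi_y,E\chi_y\rangle.\tag{11}$$
Expand in pairs $(D,D')$. Set $A=D\cap D'$, $Q=D\setminus A$, $P=D'\setminus A$ and $w=y^{A\cup P\cup Q}$. Then $y^D=w^P$ and $y^{D'}=w^Q$. The corresponding term is $(-1)^{|P|+|Q|}\gamma^{2|A\cup P\cup Q|}KH$, where
$$K=|f(y)|^2\psi(\nu(y))\,c_y(D)c_y(D'),\qquad H=\gamma^{-|P|-|Q|}\langle\Xi_{w^P},E\Xi_{w^Q}\rangle .$$

**Moving from $y$ to $w$.** We claim that $K$ may be replaced, at total cost $o(1)$, by
$$K'=|f(w)|^2\psi(\nu(w))\,u(A)u(P)u(Q),\qquad u(P)=\min\Big\{|Z_P(w)|^2,\ \prod_{i\in P}z_i(w)^2\mathbf 1\{z_i(w)<\eta\}\Big\}.$$
Here $K=0$ if $f(y)=0$, and $K'=0$ if $f(w)=0$. Let $\sum'$ sum over $\omega,y,A,P,Q$ with weight $N^{-1}\gamma^{2|A\cup P\cup Q|}$. Since $M\gamma^2$ is bounded, this is a bounded multiple of an average over random coordinates. We have
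$$|K-K'|\le K\min(1,|1-K'/K|)+K'\min(1,|1-K/K'|).$$

For the first term, use Lemma 2.2 at $y$. On $\{K>0\}$, regularity of $\eta$ and that lemma give $K'/K\to1$ in probability. For the second term, configurations with some $z_i(w)<\delta$ contribute $O(\delta^2)$. On the others, Lemma 2.2 at $w$ gives $K/K'\to1$. Hence $\sum'|K-K'|\to0$.

By construction, both $K$ and $K'$ are at most $\|\psi\|_\infty|f(w^P)|^2$. By (8) at the point $w^P$, the sum $\sum'|f(w^P)|^2|H|^2$ is bounded. Cauchy–Schwarz now proves the claim.

**Summing at $w$.** Give each set a type in $\mathbb N_0^2$, counting the zeros and the ones of $w$ that it contains. Fix $\omega$, $w$, $A$, and the types $p,q$ of $P,Q$. The sets $P,Q$ avoid $A$. In the rest of the proof, $O(\cdot)$ depends only on $R,\epsilon,\lambda$. By inclusion–exclusion,
$$\sum_{P\cap Q=\emptyset}\gamma^{|P|+|Q|}u(P)u(Q)\langle\Xi_{w^P},E\Xi_{w^Q}\rangle=\sum_J(-\gamma^2)^{|J|}\langle v_J,Ev'_J\rangle,$$
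where $v_J=\sum_{P\supseteq J}\gamma^{|P|-|J|}u(P)\Xi_{w^P}$ and $v_J'$ is defined likewise from $Q$.

By (9) at $w^J$ with $\theta=\eta^2$, these vectors have norm $O(\eta^{2|J|})$. The terms with $J\ne\emptyset$ therefore total $O(\kappa\eta^4)=O(a^2)$.

Again by (9), $v_\emptyset$ is within $O(a)$ of $\big(\gamma^{2|p|}\sum_Pu(P)\big)\Xi_w$. By Lemma 2.2, this coefficient differs by $o(1)$, in probability, from $\Lambda^p/p!$ in multi-index notation. The sums over $Q$, and over $A$ of type $h$, have the corresponding coefficients.

Put $\sigma(n)=n_+-n_-$, so that $|w|=k+s-\sigma(h+p+q)$. Take the limit in (11). Since $\psi$ is arbitrary, almost everywhere
$$\sum_{|h+p|,\,|h+q|\le R}\frac{(-1)^{|p|+|q|}\Lambda^{h+p+q}}{h!\,p!\,q!}\,F_{s-\sigma(h+p+q)}\ge-O(a).\tag{12}$$

**Removing the truncation.** Let $(\mathsf SF)_s=F_{s-1}$ and define
$$G=e^{\Lambda_++\Lambda_-}\exp(-\Lambda_+\mathsf S-\Lambda_-\mathsf S^{-1})F.$$
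As $R\to\infty$, the left side of (12) converges uniformly to $e^{-\Lambda_+-\Lambda_-}G_s$. Choosing first $R$ and then $a$ gives $G_s\ge-\epsilon$. The same argument for the effect $I-E$ gives $1-G_s\ge-\epsilon$. Finally, the operator defining $G$ is the inverse of convolution with $\mathrm{Sk}(\Lambda_+,\Lambda_-)$. ∎

*Proof of Theorem 2.1.* Take $\epsilon,a,\eta$ as in Lemma 2.5. The limiting average error is $\frac12\big(1-\int(F_0-F_{-g})\,d\Pi\big)$. We bound the integrand, with $B$ as in Lemma 2.4.

If $B\ge\epsilon a$, then $B\eta\kappa\ge\lambda/\epsilon^2$. Assertion 3 gives $F_0-F_{-g}\le2g\epsilon/\sqrt\lambda$.

If $B<\epsilon a$, assertions 1 and 2 and Cauchy–Schwarz give
$$(1-\epsilon)a\le\int_{[0,\eta)}z\,d\nu_++\int_{[0,\eta)}z\,d\nu_-\le\frac{a}{\sqrt\lambda}\big(\sqrt{\Lambda_+}+\sqrt{\Lambda_-}\big).$$
Lemma 2.5 then yields
$$F_0-F_{-g}\le(1+2\epsilon)\,\mathsf{tv}_g(\Lambda_+,\Lambda_-)\le(1+2\epsilon)\,S_g\big((1-\epsilon)^2\lambda\big).$$
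Since $T_0/k\to\infty$, every fixed $t$ is allowed, so we may let $\epsilon\to0$. ∎

## 3 The exact batch profile

**Theorem 3.1 (Batch profile).** *If $b\to\infty$ and $b=o(k)$, the optimal average error and the optimal worst-case error of $b$-batch receivers both tend to $(1-S_g(\lambda))/2$.*

### 3.1 Correcting an estimate with single copies

For an estimate $y$ of $x$, call $i$ a *mistake* if $x_i\ne y_i$.

**Lemma 3.2 (Calibrated correction).** *Suppose that a known estimate has a set $\mathcal D_0$ of mistakes with $|\mathcal D_0|/M\to\epsilon$, where $\epsilon\in(0,1/20]$ is known. Suppose that $ke^{-T'/k}\to\kappa\in(0,\infty)$. Adaptive measurements on $T'$ single copies then produce a new estimate whose set of mistakes is, up to $o(1)$ in total variation, a uniformly random subset of $\mathcal D_0$ of size $\mathrm{Pois}(2\epsilon\kappa)$.*

In particular, disjoint families of $\mu k+o(k)$ initial mistakes leave asymptotically independent $\mathrm{Pois}(\mu\kappa)$ numbers of survivors.

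*Proof.* Let $\mathcal D_n$ be the set of mistakes after $n$ copies, and put
$$e_n=|\mathcal D_n|/M,\qquad\hat e_n=\epsilon(1-1/k)^n,\qquad\Delta_n=e_n-\hat e_n.$$
Multiply coordinate $i$ of the next copy by $(-1)^{y_i}$. The state becomes $(|0\rangle+|u\rangle)/\sqrt2-k^{-1/2}\sum_{i\in\mathcal D_n}|i\rangle$. The vectors
$$v_i=|i\rangle-M^{-1/2}\big(|u\rangle+2\hat e_n|0\rangle\big)$$
satisfy $\sum_iv_iv_i^*\le I$, so they extend to a POVM with one idle outcome. Outcome $i$ has probability $(\mathbf 1\{i\in\mathcal D_n\}-\Delta_n)^2/k$. When it occurs, flip $y_i$.

A direct calculation gives
$$\mathbb E[\Delta_{n+1}-\Delta_n\mid\text{past}]=-\frac{\Delta_n}k(1-2e_n)(1-\Delta_n).$$
Let $\eta\le1/20$. While $|\Delta_n|\le\eta e^{-2n/(3k)}$, the factor $(1-2e_n)(1-\Delta_n)$ is at least $3/4$, and a flip has probability $O(e^{-2n/(3k)})$. Hence
$$\mathbb E[\Delta_{n+1}^2\mid\text{past}]\le\Big(1-\frac3{2k}\Big)\Delta_n^2+O\big(k^{-2}e^{-2n/(3k)}\big).$$
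Stop the process $e^{4n/(3k)}\Delta_n^2$ when it first exceeds $\eta^2$. This happens by time $T'$ with probability at most $(\Delta_0^2+O(k^{-1/3}))/\eta^2$, which is $o(1)$ if $\eta\to0$ slowly enough. After the stopping time, replace $\Delta_n$ by zero in the flip probabilities. This changes the law by $o(1)$, and the bound on $|\Delta_n|$ now always holds in those probabilities.

Any $r$ given initial mistakes are never flipped with probability $(1+o(1))e^{-rT'/k}$. By factorial moments, the number never flipped tends to $\mathrm{Pois}(2\epsilon\kappa)$. By symmetry their set is uniform given its size.

Every other final mistake was created at some step $n$ and never flipped again. The expected number of these is
$$O\Big(\sum_n\eta^2e^{-4n/(3k)}e^{-(T'-n)/k}\Big)=O(\eta^2)=o(1).\qquad∎$$

### 3.2 A matching batch receiver

We use the following theorem [7, Section III.B]. For any prior and any number of copies of one of two pure states, sequential adaptive measurements of the individual copies attain the minimum possible Bayes error.

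Let the joint overlap be $\sin\theta$. Every pair of conditional errors $(\sin^2\theta_+,\sin^2\theta_-)$ with $\theta_\pm>0$ and $\theta_++\theta_-=\theta<\pi/2$ is the unique optimal pair for some prior. So each such pair is attained sequentially.

**Lemma 3.3 (A first estimate).** *Fix $t>0$ and $\theta_\pm>0$ with $\theta_++\theta_-=\arcsin e^{-t/2}$. If $b\to\infty$, a $b$-batch receiver using $tk+o(k)$ copies produces $y$ such that, in probability,*
$$\frac{\#\{i:x_i=1,\ y_i=0\}}k\to\sin^2\theta_+,\qquad\frac{\#\{i:x_i=0,\ y_i=1\}}k\to\sin^2\theta_- .$$

*Proof.* We may assume $b\le k^{1/4}$. Run $b$ steps, each of which is idle with probability $1/2$ and otherwise picks a uniform coordinate. Let $p(A)$ be the law of the set $A$ of coordinates picked an odd number of times. The $M$-qubit states
$$\sum_A\sqrt{p(A)}\,(-1)^{x\cdot A}|A\rangle$$
have Gram matrix $(1-d/M)^b$. So one isometry produces them from $\xi_x^{\otimes b}$.

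Let $\rho$ be a one-qubit marginal at $x=0$, and let $P_w=\Pr(|A|=w)$. Then
$$\delta:=\rho_{11}=(1+o(1))\frac b{2M},\qquad\rho_{01}=\sum_w\frac{\sqrt{(M-w)(w+1)}}M\sqrt{P_wP_{w+1}} .$$
The law $P$ is within $o(1)$ of $\mathrm{Bin}(b,1/2)$. That law concentrates at $b/2$ and is within $o(1)$ of its own shift. Hence $\rho_{01}\ge(1-o(1))\sqrt\delta$. Qubit $i$ therefore has infidelity $o(\delta)$ with $\sqrt{1-\delta}\,|0\rangle+(-1)^{x_i}\sqrt\delta\,|1\rangle$.

Use $n=\lfloor tk/b\rfloor$ batches, so that $n\delta\to t/4$. By a union bound, the $2n$ qubits of any two coordinates are jointly within $o(1)$ of the corresponding pure product. For one coordinate, the two possible products have overlap $(1-2\delta)^n\to e^{-t/2}$.

Run the sequential test separately for each coordinate, measuring its qubit as each batch arrives. The mistakes have the stated limiting probabilities and are asymptotically pairwise independent. Chebyshev's inequality finishes the proof. ∎

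*Proof of Theorem 3.1.* Theorem 2.1 gives the lower bound. For the upper bound take $t$ large, apply Lemma 3.3, and then apply Lemma 3.2 with $\kappa=\lambda e^t$. The final estimate $y$ satisfies
$$|x|-|y|\Rightarrow\mathrm{Sk}\big(\lambda e^t\sin^2\theta_+,\ \lambda e^t\sin^2\theta_-\big).$$
As $t\to\infty$, these parameters can approach any pair allowed in (1). The optimal test based on $|y|$ then has average error approaching $(1-S_g(\lambda))/2$.

Exchanging $\theta_+$ and $\theta_-$ reflects the noise, and the reflected test has its two conditional errors exchanged. A fair coin between the two versions equalizes those errors. The receiver is permutation invariant, so the bound also holds in the worst case. ∎

### 3.3 Strict comparison of the three profiles

We use the Gaussian integral
$$\frac1\pi\int_{\mathbb C}e^{-|z|^2+uz+v\bar z}\,d^2z=e^{uv}.\tag{13}$$

**Proposition 3.4.** *For every $g\ge1$ and $\lambda>0$, we have $C_g(\lambda)<S_g(\lambda)<\Phi_g(\lambda)$. Moreover $S_1(\lambda)=e^{-\lambda/2}I_0(\lambda/2)$.*

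*Proof.* Put $w_h(\lambda)=\Pr\{h-g<\mathrm{Pois}(\lambda)\le h\}$, and let $h$ be its smallest maximizer. Then $w_h'(\lambda)=w_{h-1}(\lambda)-w_h(\lambda)<0$. Take $\mu_-=\delta^2$ and $\mu_+=(\sqrt\lambda-\delta)^2$. For small $\delta>0$,
$$\mathsf{tv}_g(\mu_+,\mu_-)\ge\Pr\{h-g<W\le h\}\ge e^{-\delta^2}w_h(\mu_+)>w_h(\lambda)=C_g(\lambda).$$

Next let $(\mu_+,\mu_-)$ attain (1). For $r>0$, let $c_h(r)\ge0$ be the Fourier coefficients of
$$\theta\mapsto\exp\big(r\sqrt{\mu_+}\,e^{i\theta}+r\sqrt{\mu_-}\,e^{-i\theta}\big).$$
This function has squared modulus $e^{2\sqrt\lambda r\cos\theta}$. Hence $\sum c_h^2=I_0$ and $\sum c_hc_{h-g}=I_g$, both evaluated at $2\sqrt\lambda r$. By (13),
$$\sum_he^{ih\phi}\,e^{-\lambda}\!\int_0^\infty2re^{-r^2}c_h(r)^2dr=\exp\big(\mu_+(e^{i\phi}-1)+\mu_-(e^{-i\phi}-1)\big).$$
So the Skellam law is the mixture of the sequences $c_h(r)^2$ with weight $2re^{-r^2-\lambda}$.

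By Cauchy–Schwarz,
$$\tfrac12\sum_h|c_h^2-c_{h-g}^2|\le\sqrt{I_0^2-I_g^2}.$$
Equality would require $|c_h-c_{h-g}|=\rho\,(c_h+c_{h-g})$ for all $h$, with $\rho=\sqrt{(I_0-I_g)/(I_0+I_g)}<1$. That would bound $c_{ng}$ below by a geometric sequence, whereas Fourier coefficients of an entire function decay faster. The inequality is thus strict for every $r>0$. Integrating gives $S_g<\Phi_g$.

Finally, Skellam laws are log-concave, so $\mathsf{tv}_1$ is the largest atom. By Fourier inversion this is at most $\frac1{2\pi}\int_0^{2\pi}e^{-(\mu_++\mu_-)(1-\cos\phi)}d\phi$. In (1) we have $\mu_++\mu_-\ge\lambda/2$, and both bounds are attained at $\mu_\pm=\lambda/4$. ∎

## 4 Constant memory and the collective profile

**Theorem 4.1 (Constant-memory receiver).** *For every $\varepsilon>0$ there are $q=q(\varepsilon,g,c)$ and $q$-qubit streaming receivers whose worst-case error has upper limit at most $(1-\Phi_g(\lambda))/2+\varepsilon$.*

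By Theorem 2.1 and Proposition 3.4, for small $\varepsilon$ these receivers are strictly better in the limit than all $o(k)$-batch receivers. By [1], the constant $(1-\Phi_g(\lambda))/2$ cannot be lowered.

### 4.1 A superposition of Skellam experiments

For $\zeta\in\mathbb C$ put
$$\alpha_+(\zeta)=\tfrac12\sqrt\lambda+\zeta,\qquad\alpha_-(\zeta)=\tfrac12\sqrt\lambda-\bar\zeta,\qquad\text{so that}\qquad\alpha_++\bar\alpha_-=\sqrt\lambda .$$
For a probability measure $\varpi$ on $\mathbb C$, define vectors and operators on $L^2(\varpi)$ by
$$v_{n_+,n_-}(\zeta)=\prod_\pm e^{-|\alpha_\pm|^2/2}\frac{\alpha_\pm^{n_\pm}}{\sqrt{n_\pm!}},\qquad\tau_h=\sum_{n_+-n_-=h}v_{n_+,n_-}v_{n_+,n_-}^* .$$

**Lemma 4.2 (Target experiment).** *For every $\varepsilon>0$ there is a finitely supported $\varpi$ such that $\bigoplus_h\tau_h$ and $\bigoplus_h\tau_{h-g}$ can be distinguished with both errors at most $(1-\Phi_g(\lambda))/2+\varepsilon$.*

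*Proof.* Define
$$\psi_\zeta(z)=\pi^{-1/2}\exp\Big(-\tfrac12|z|^2+\alpha_+z+\alpha_-\bar z-\alpha_+\alpha_--\tfrac12|\alpha_+|^2-\tfrac12|\alpha_-|^2\Big).$$
By (13), $\int\psi_\zeta(e^{i\phi}z)\overline{\psi_{\zeta'}(z)}\,d^2z$ is the kernel of $\sum_he^{ih\phi}\tau_h$. Thus $\tau_h$ is the state left on $L^2(\varpi)$ when the angular Fourier index of $z$ is measured on the vector $\psi_\zeta(z)$ and found to be $h$.

Up to a phase depending only on $\zeta$,
$$\psi_\zeta(z)=\psi(z)e^{2i\operatorname{Im}(\zeta z)},\qquad\psi(z)=\pi^{-1/2}e^{-|z-\sqrt\lambda|^2/2}.$$
First let $\varpi$ be a centered isotropic Gaussian. Remove the phase, multiply by the square root of the density, and Fourier transform in $\zeta$. This unitary turns the joint vector into $\psi(z)G(z-w)$. Here $G$ is a radial Gaussian, and $G^2$ is an approximate identity as the variance of $\varpi$ grows.

Write $w=re^{i\theta}$, and let $U$ be multiplication by $e^{i\theta}$. The test applies $U$ to the power of the observed index and then discards that index. The two hypotheses become $\sigma=\sum_hU^h\tau_hU^{-h}$ and $U^g\sigma U^{-g}$. Substituting $z\to ze^{i\theta}$ and using Parseval's identity gives
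$$\sigma=\int\Psi_z\Psi_z^*\,d^2z,\qquad\Psi_z(re^{i\theta})=\psi(ze^{i\theta})\,G(z-r).$$

Now measure $r$. As the variance grows, the unnormalized state at each $r$ converges to the rank-one operator on $L^2(d\theta/2\pi)$ with vector $\sqrt{2\pi r}\,\psi(re^{i\theta})$. This vector has squared norm $2re^{-r^2-\lambda}I_0(2\sqrt\lambda r)$. Its inner product with its image under $U^g$ is $2re^{-r^2-\lambda}I_g(2\sqrt\lambda r)$.

Apply the symmetric optimal test for this pair of vectors. By Fatou's lemma, each success probability has lower limit at least $(1+\Phi_g(\lambda))/2$.

Finally, round $\zeta$ to finitely many values $[\zeta]$. The $L^2$ space of the rounded law embeds in $L^2(\varpi)$. As the rounding is refined, $\psi_{[\zeta]}\to\psi_\zeta$ in joint $L^2$ norm by bounded convergence. Restricting the test to this subspace proves the lemma. ∎

### 4.2 Estimating while keeping phases

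Fix a finitely supported $\varpi$, a number $0<\epsilon\le1/30$, a large time $t_1$, and integers $m,L$. Put
$$t_2=t_1+4\log(1/\epsilon),\qquad\Lambda=\lambda\epsilon(1-\epsilon)e^{t_1},\qquad\beta_\pm(\zeta)=\alpha_\pm(\zeta)/\sqrt\Lambda .$$
For large $t_1$ we have $|\beta_\pm|<1$ on the support of $\varpi$. We can then write $\beta_\pm(\zeta)=\frac12\big(u_\pm(\zeta,0)+u_\pm(\zeta,1)\big)$ with $|u_\pm|=1$.

**The classical record.** A *label* consists of a status in $\{*,+,-\}$, a bit, and an index in $[L]$. Each coordinate $i$ has a label $\ell_i$, whose bit we call $o_i$, and a sign vector $s_i\in\{\pm1\}^m$. The estimate is $y_i=1$ for status $-$, and $y_i=0$ otherwise. Initially each coordinate has a uniformly random label of status $*$, meaning unread, and all its signs are $+1$.

**The memory.** The memory has a register for $\zeta$. For each label $\ell$ it also has a register $j_\ell\in[m]$ and a qubit $e_\ell$. Its dimension is $|\operatorname{supp}\varpi|\,(2m)^{6L}$, independent of $k$. In the initial state $\Omega$, the $\zeta$ register has amplitudes $\sqrt{\varpi(\zeta)}$ and all other registers are uniform.

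The record determines diagonal unitaries
$$V_i=\begin{cases}s_i(j_{\ell_i})&\text{for status }*,\\ s_i(j_{\ell_i})\,u_\pm(\zeta,e_{\ell_i}\oplus o_i)&\text{for status }\pm .\end{cases}$$
Put $\Theta_x=\prod_{i:\,x_i\ne y_i}V_i$.

**The update.** Copy number $n$ is processed at time $t=n/k\le t_2$. Call a coordinate *eligible* if it is unread and $t\ge t_1$. The record takes one of the following steps, each with probability $1/2$.

- *Sign step.* Choose a label with probability proportional to the number of coordinates carrying it. Independently for each $j\in[m]$, choose a uniform coordinate $i$ with this label and flip $s_i(j)$. If $i$ is eligible, perform this flip only with probability $(1+e^{-t/2}s_i(j))/2$.
- *Reading step.* Choose a uniform coordinate $i$, and do nothing unless it is eligible. If it is, set $y_i=x_i$ with probability $1-\epsilon$ and $y_i=1-x_i$ otherwise. Give $i$ a uniform label of status $+$ if $y_i=0$, or of status $-$ if $y_i=1$. Give it fresh independent signs of mean $e^{-(t-t_1)/2}$.

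**Lemma 4.3 (Exact streaming implementation).** *Each update can be performed by an instrument on the memory and one copy of $\xi_x$, so that the memory, given the record, is always exactly $\Theta_x\Omega$.*

*Proof.* Fix a basis state $J$ of the memory. Give each outcome of the update the amplitude
$$A(x)=\sqrt{\Pr(\text{outcome}\mid x)}\;\Theta_x^{\rm new}(J)/\Theta_x^{\rm old}(J).$$
We show that
$$\sum_{\text{outcomes}}\overline{A(x)}A(x')=1-d(x,x')/M.\tag{14}$$
By (2), there is then an isometry taking $\xi_x$ to the vector of these amplitudes. Apply it controlled on $J$ and measure the outcome. Since $|A(x)|$ does not depend on $J$, the memory acquires exactly the required phases.

For fixed $J$, each amplitude depends on at most one coordinate of $x$. Indeed, in a sign step with label $\ell$, only the choice made for $j=j_\ell$ affects the phase. The left side of (14) is therefore one minus a sum of losses, one for each $i$ with $x_i\ne x_i'$. We check that each loss is $1/M$. Write $s=s_i(j_{\ell_i})$.

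If $i$ is not eligible, $s$ flips with probability $1/(2M)$. A flip contributes a relative sign $-1$, so the loss is $1/M$.

If $i$ is eligible, the loss from sign steps is $(1+e^{-t/2}s)/(2M)$. A reading step selects $i$ with probability $1/(2M)$. For $x_i=0$ and $x_i'=1$, its outcomes have total conditional overlap
$$\sqrt{\epsilon(1-\epsilon)}\;s\,e^{-(t-t_1)/2}\,(\beta_++\bar\beta_-)=e^{-t/2}s .$$
Here the fresh signs average to their mean, and the fresh label bit averages $u_\pm$ to $\beta_\pm$. The value is real, so it also applies when $x_i=1$ and $x_i'=0$. The loss from reading is $(1-e^{-t/2}s)/(2M)$, and the two losses add to $1/M$. ∎

**Lemma 4.4 (The final record).** *At time $t_2$, the empirical law of $(x_i,\ell_i,s_i)$ converges in probability to the following law.*

- *The bit $x_i$ is uniform. Independently of it, the coordinate is unread with probability $\epsilon$.*
- *A read coordinate is a mistake with probability $\epsilon$.*
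- *Given $x_i$ and the status, the rest of the label is uniform and the signs are independent. Their mean is $e^{-t_2/2}$ if the coordinate is unread, and $e^{-(t_2-t_1)/2}$ otherwise.*

*Proof.* This is a fluid limit in the sense of Kurtz [13]. There are finitely many types, and each step changes at most $m$ coordinates. The expected number of coordinates chosen for two different values of $j$ in one step is $O(1/M)$.

The empirical law thus has increments $O(1/k)$ and drift $k^{-1}\mathcal G_t+O(k^{-2})$. Here $\mathcal G_t$ is the forward generator of the following chain for one coordinate. Each sign flips independently at rate $1/4$, except that an eligible coordinate flips a sign $s$ at rate $(1+e^{-t/2}s)/8$. An eligible coordinate is read at rate $1/4$. Doob's inequality and Gronwall's lemma give convergence to the law of this chain.

The probability of remaining unread is $e^{-(t_2-t_1)/4}=\epsilon$. Flips at rate $1/4$ make the mean $\bar s$ of a sign obey $\bar s'=-\bar s/2$. For an eligible coordinate, $\bar s'=-(\bar s+e^{-t/2})/4$. So an unread sign has mean $e^{-t/2}$ at all times. A sign of a read coordinate has mean $e^{-(t-t_1)/2}$, whatever the time of reading. ∎

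### 4.3 Decoding

*Proof of Theorem 4.1.* Choose $\varpi$ by Lemma 4.2. We then choose $\epsilon$ small, $t_1$ large, and $m,L$ large, in this order, before letting $k\to\infty$. Run the procedure of Section 4.2 up to time $t_2$.

**Correction.** By Lemma 4.4, the numbers of mistakes of status $*$, $+$ and $-$ are asymptotic to $\epsilon k$, $\epsilon(1-\epsilon)k$ and $\epsilon(1-\epsilon)k$. They form at most a fraction $1/20$ of the coordinates.

Apply Lemma 3.2 to the remaining copies, with $\kappa=\lambda e^{t_2}$. Leave the memory, labels and signs untouched. At the end, undo $V_i$ for every coordinate whose estimate has changed. With probability $1-o(1)$, the memory is now $\prod_{i\in\mathcal D}V_i\,\Omega$, where $\mathcal D$ is the set of surviving mistakes.

The numbers of survivors of each status are asymptotically independent Poisson variables, with means $\epsilon\kappa$, $\epsilon(1-\epsilon)\kappa$ and $\epsilon(1-\epsilon)\kappa$. Their labels and signs are distributed as in Lemma 4.4. For large $L$ their labels are distinct except with arbitrarily small probability, and we assume this.

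The receiver keeps a count, initially the weight of its final estimate. Whenever it detects a mistake, it adds one for status $*$ or $+$ and subtracts one for status $-$.

**Testing the sign registers.** For each label, test whether $j_\ell$ is in the uniform state. A failure reveals a mistake with that label. The receiver corrects its count and undoes the factor $u_\pm$, if there is one, which the label determines.

A mistake escapes this test with probability $\big(m^{-1}\sum_js_i(j)\big)^2$. The expectation of this quantity is the squared mean sign plus $O(1/m)$.

As $m\to\infty$, the undetected unread mistakes are therefore Poisson with mean $\epsilon\kappa e^{-t_2}=\epsilon\lambda$. We count their presence as a failure. The undetected mistakes of each status $\pm$ are Poisson with mean
$$\epsilon(1-\epsilon)\,\kappa\,e^{-(t_2-t_1)}=\Lambda .$$

**Testing the qubits.** Next test whether each $e_\ell$ is in the uniform state. If its label carries an undetected mistake of status $\pm$, passing multiplies the $\zeta$ register by $\beta_\pm(\zeta)$. Failing reveals the mistake and multiplies that register by a known function of modulus $\sqrt{1-|\beta_\pm|^2}$. In that case the receiver removes the phase of this function and corrects its count.

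Suppose that $N_\pm$ mistakes are revealed at this stage and $n_\pm$ remain hidden. The unnormalized vector in $L^2(\varpi)$ is
$$\begin{aligned}&\prod_\pm\sqrt{\frac{e^{-\Lambda}\Lambda^{N_\pm+n_\pm}}{N_\pm!\,n_\pm!}}\;\beta_\pm^{n_\pm}\,(1-|\beta_\pm|^2)^{N_\pm/2}\\&\qquad=v_{n_+,n_-}(\zeta)\prod_\pm\sqrt{\Pr\{\mathrm{Pois}(\Lambda-|\alpha_\pm(\zeta)|^2)=N_\pm\}} .\end{aligned}$$
As $t_1\to\infty$, the Hellinger distance between $\mathrm{Pois}(\Lambda-|\alpha_\pm|^2)$ and $\mathrm{Pois}(\Lambda)$ tends to zero on the finite support of $\varpi$. The last product may therefore be replaced by one that does not depend on $\zeta$, at vanishing cost in trace distance. Discard $N_\pm$.

The count now equals $|x|-(n_+-n_-)$. Use $k$ minus the count as the classical index. Up to an arbitrarily small error, the receiver holds $\bigoplus_h\tau_h$ when $|x|=k$ and $\bigoplus_h\tau_{h-g}$ when $|x|=k-g$. It applies the test of Lemma 4.2.

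The whole procedure is permutation invariant, so its error is the same for all sets of a given size. ∎

The memory is idle after the first $t_2k$ copies. This gives a limit on how far Theorem 2.1 can be extended.

**Corollary 4.5 (Two classical messages suffice).** *Divide the copies between two parties so that the first holds $\omega(k)$ of them. With arbitrary local operations and one classical message in each direction, the optimal worst-case error tends to $(1-\Phi_g(\lambda))/2$.*

*Proof.* The first party runs the receiver on its own copies, keeps the memory, and sends the classical record. The second completes the correction and returns the final estimate. The first then decodes. Let $\varepsilon\to0$ in Theorem 4.1. The matching lower bound is the collective optimum of [1]. ∎

In particular, the Skellam bound does not hold for all measurements that are separable across one such division of the copies.

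**Use of AI.** This paper was written by an AI system. Its proofs have not been checked by a human referee.
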